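# An elementary proof of the never-worse guarantee for amortized quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadrature produced by a network can be safeguarded by scoring it against the samples it was built from and keeping the winner. Siahkoohi (2026) proved that the winner is never worse than those samples, exactly when the kernel mean is known and within a computable slack when it is estimated. That proof rests on the empirical Bernstein inequality of Maurer and Pontil, and through it on Bennett's inequality and the entropy method. We give a self-contained proof of about one page whose only probabilistic tools are independence, Markov's inequality and the union bound. The true variance never appears, so the sample variance need not be shown to concentrate. The proof also gives a smaller slack: the constant $28/3$ becomes $4$, and $\ln(12/\delta)$ becomes $\ln(6/\delta)$.

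## 1 Introduction

When an integrand is expensive, a posterior expectation must be computed from few nodes. The quadrature field of Siahkoohi (2026) obtains them by moving and reweighting $M$ posterior samples. Because the network may fail on a new observation, the method scores three candidate quadratures, one of them the unmodified samples, and returns the best-scoring one. The main theorem of that paper bounds what this choice can lose.

The difficulty of the theorem lies in its slack, which involves the *sample* variance. An exponential tail bound has a parameter that must be fixed before the data are seen, and its best value depends on the *true* variance. The known proof therefore needs a second concentration theorem to pass from one variance to the other.

We remove this step. A first-passage argument bounds the product $\prod_i(1+\lambda Y_i)$ for all $\lambda$ at once, with the same probability as for a single $\lambda$. The parameter can then be chosen from the sample, and one estimate of the logarithm gives the slack. Appendix A contains the whole proof and relies on no cited result.

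## 2 Related work

The guarantee and its reduction to a scalar mean, through paired differences and Cauchy–Schwarz, are due to Siahkoohi (2026). We keep that reduction. For the scalar bound, that paper quotes Theorem 4 of Maurer and Pontil (2009), whose proof has four ingredients:

1. Bennett's inequality;
2. a concentration theorem for self-bounding functions, obtained by the entropy method (Maurer, 2006);
3. a fourth-moment inequality showing that the sample variance is self-bounding;
4. an inversion of the resulting tail into a confidence bound for the standard deviation.

We use none of them. Audibert et al. (2009) also control the mean and the variance separately, but their coefficient $3$ in place of $7/3$ is too large to give the stated slack.

Our route comes from testing by betting (see Waudby-Smith and Ramdas, 2024). The maximal inequality we need, Lemma A.1, is known. It was conjectured by Wang and Zhao (2003) and Gaffke (2005), and Ming et al. (2026, Theorem 3.3) proved it by stopping a demi-supermartingale of elementary symmetric polynomials. We take the first-passage idea from them and apply it directly in $\lambda$, which dispenses with both the polynomials and the demi-supermartingales. Zhu and Duchi (2026) study such mean tests through a leave-one-out duality. Our proof of the lemma is also a leave-one-out comparison and may overlap with theirs, so we claim no priority for that device.

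Orabona and Jun (2024) derive an empirical Bernstein bound from a lower bound on the maximized product. Their bound is uniform in time and carries an additional term logarithmic in the sample size. Our lower bound is a logarithmic form of the variance refinement of the arithmetic–geometric mean inequality by Cartwright and Field (1978). What we contribute is the short combination of these ideas in Proposition 1, which we have not seen stated with these constants, and the proof of the guarantee that follows from it.

## 3 Kernel quadrature

### 3.1 The discrepancy

Let $\rho$ be the reference posterior at a given observation. Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$, such that $x\mapsto k(\cdot,x)$ is strongly measurable and $k(x,x)\le\kappa^2$. A kernel with unit diagonal has $\kappa=1$. The kernel mean is $\mu_\rho=\int k(\cdot,x)\,\mathrm d\rho(x)$.

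A quadrature $Q=\sum_{j=1}^M w_j\delta_{z_j}$ with signed weights has embedding $h_Q=\sum_j w_jk(\cdot,z_j)$. Its maximum mean discrepancy (Gretton et al., 2012) is $\mathrm{MMD}(Q,\rho)=\|h_Q-\mu_\rho\|$. Expanding the square gives

$$
\mathrm{MMD}^2(Q,\rho)=\|h_Q\|^2-2\int h_Q\,\mathrm d\rho+\|\mu_\rho\|^2. \tag{1}
$$

### 3.2 The candidates and their scores

The candidate $Q_0$ puts weight $1/M$ on each input sample. The candidate $Q_{\mathrm{rw}}$ has the same nodes, and $Q_{\mathrm{mv}}$ has the nodes output by the network, which may be any measurable map. The weights of these two minimize

$$
\|h_Q\|^2-2\sum_j w_j\tilde\mu(z_j)+\varepsilon\|w\|^2\quad\text{subject to}\quad\sum_jw_j=1, \tag{2}
$$

where $\varepsilon>0$ and $\tilde\mu$ is $\mu_\rho$ or an estimate of it. Each candidate receives the score

$$
\widehat J(Q)=\|h_Q\|^2-2\int h_Q\,\mathrm d\hat\rho. \tag{3}
$$

When the kernel mean is exact, $\hat\rho=\rho$. Otherwise $\hat\rho$ is the empirical measure of a *certification split* $X_1,\dots,X_L$. Given the observation and everything used to build the candidates, the $X_i$ are independent with law $\rho$. We condition on that information throughout, so the candidates are fixed. The unconditional statements follow by averaging.

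For candidates $a,b$, write

$$
\begin{aligned}
g_{ab}&=h_{Q_a}-h_{Q_b}, & \Delta_{ab}&=\mathrm{MMD}^2(Q_a,\rho)-\mathrm{MMD}^2(Q_b,\rho),\\
D_{ab}&=\|g_{ab}\|=\mathrm{MMD}(Q_a,Q_b), & \widehat\Delta_{ab}&=\widehat J(Q_a)-\widehat J(Q_b).
\end{aligned}
$$

By (1) and (3), the true and observed gaps differ by

$$
\Delta_{ab}-\widehat\Delta_{ab}=2\Big(\int g_{ab}\,\mathrm d\hat\rho-\int g_{ab}\,\mathrm d\rho\Big). \tag{4}
$$

## 4 Never-worse guarantee

The right side of (4) is twice the error of a sample mean. We first state a bound on such errors and then the guarantee.

### 4.1 The scalar bound

**Proposition 1 (Empirical Bernstein bound).** *Let $Z_1,\dots,Z_n\ge0$ be independent with common finite mean $\nu$. Put $\bar Z=\frac1n\sum_iZ_i$ and $s^2=\frac1n\sum_i(Z_i-\bar Z)^2$. For every $u>0$, with probability at least $1-e^{-nu}$,*

$$
\bar Z-\nu\le s\sqrt{2u}+u\bar Z. \tag{5}
$$

The proof shows that, on a single event, $\bar Z-\nu\le u\bar Z+ut+s^2/(2t)$ for every $t>0$. Since the event does not depend on $t$, we may minimize over $t$ after seeing $s$.

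### 4.2 The selected quadrature

**Theorem 1 (The never-worse guarantee, with a smaller slack).** *Let $\hat a$ minimize $\widehat J(Q_a)$ over $a\in\{0,\mathrm{rw},\mathrm{mv}\}$. The following hold for every observation, node count and network.*

**(i)** *If $\hat\rho=\rho$, then*

$$
\mathrm{MMD}^2(Q_{\hat a},\rho)=\min_a\mathrm{MMD}^2(Q_a,\rho)\le\mathrm{MMD}^2(Q_0,\rho).
$$

*If also $\tilde\mu=\mu_\rho$, then $\Delta_{\mathrm{rw},0}\le-\varepsilon(\|w_{\mathrm{rw}}\|^2-1/M)\le0$.*

**(ii)** *Let $\hat\rho$ come from a split of size $L\ge2$, and let $\delta\in(0,1)$. Let $s_{ab}^2$ be the variance of $g_{ab}$ under $\hat\rho$, and put*

$$
\gamma_{ab}=2\sqrt{\frac{2s_{ab}^2\ln(6/\delta)}{L}}+\frac{4\kappa D_{ab}\ln(6/\delta)}{L}. \tag{6}
$$

*With probability at least $1-\delta$, we have $|\Delta_{ab}-\widehat\Delta_{ab}|\le\gamma_{ab}$ for all $a,b$ simultaneously. On this event:*

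- **(a)** *$\mathrm{MMD}^2(Q_{\hat a},\rho)\le\mathrm{MMD}^2(Q_b,\rho)+\gamma_{\hat ab}$ for every $b$, in particular for $b=0$ and for the best candidate.*
- **(b)** *Of any two candidates $a,b$, in particular $\mathrm{rw}$ and $\mathrm{mv}$, the one with the smaller score has squared discrepancy at most $\gamma_{ab}$ above that of the better one. It is strictly the better one whenever $|\widehat\Delta_{ab}|>\gamma_{ab}$.*

Siahkoohi (2026) uses the slack

$$
\hat\gamma_{ab}(\delta/3)=2\sqrt{\frac{2\widehat V_{ab}\ln(12/\delta)}{L}}+\frac{28}{3}\,\frac{\kappa D_{ab}\ln(12/\delta)}{L-1},
\qquad \widehat V_{ab}=\frac{L}{L-1}\,s_{ab}^2. \tag{7}
$$

Each term of (6) is at most the corresponding term of (7), and every conclusion of part (ii) remains true when the slack is enlarged. Theorem 1 therefore contains Theorem 1 of that paper, together with the additional conclusions about the three candidates in its appendix.

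## 5 Discussion

The new slack is computed from the same quantities as the old one and certifies every comparison the old one does. At $\delta=0.05$ its first term is at most $0.94$ times that of (7), and its second at most $0.38$ times. The proof applies unchanged to $N$ candidates, with $N(N-1)$ in place of $6$.

Neither constant of the scalar bound can be lowered. Suppose that $As\sqrt u+Bu$, with $A,B\ge0$, could replace the right side of (5) for all $n$, all $u$ and all independent, identically distributed variables in $[0,1]$.

- Fix a nondegenerate law, put $u=\ell/n$ and let $n\to\infty$. The central limit theorem gives $\Pr(G>A\sqrt\ell)\le e^{-\ell}$ for a standard normal $G$ and every $\ell>0$. Hence $A\ge\sqrt2$.
- If $B<B'<1$, take Bernoulli variables of mean $p=1-B'u$, with $u$ so small that $p>e^{-u}$. They all equal one with probability $p^n>e^{-nu}$, and then $s=0$ and $\bar Z-p>Bu$. Hence $B\ge1$.

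We do not claim that (6) is optimal, since the union bound and Cauchy–Schwarz may both be loose. As in the original theorem, the guarantee concerns the supplied reference, the kernel's norm and a split whose size is fixed in advance.

## 6 Conclusion

The never-worse guarantee does not require concentration of the sample variance. One stopped product and one estimate of the logarithm replace Bennett's inequality and the entropy method, and they give a smaller slack under the same hypotheses.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## References

Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902.

Cartwright, D. I. and Field, M. J. (1978). A refinement of the arithmetic mean–geometric mean inequality. *Proceedings of the American Mathematical Society*, 71(1):36–38.

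Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14(4):451–467.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773.

Maurer, A. (2006). Concentration inequalities for functions of independent variables. *Random Structures & Algorithms*, 29(2):121–138.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*. arXiv:0907.3740.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 70(1):436–455.

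Siahkoohi, A. (2026). Amortized quadrature for posterior expectations in inverse problems. arXiv:2606.15871.

Wang, W. and Zhao, L. H. (2003). Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference*, 110:75–96.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## A Proofs

### A.1 The stopped product

**Lemma A.1 (Maximal inequality; Ming et al., 2026).** *Let $Y_1,\dots,Y_n\ge-1$ be independent with mean zero, and let $W(\lambda)=\prod_i(1+\lambda Y_i)$. For every $c>1$,*

$$
\Pr\Big(\max_{0\le\lambda\le1}W(\lambda)\ge c\Big)\le\frac1c.
$$

*Proof.* Let $W_i(\lambda)=\prod_{j\ne i}(1+\lambda Y_j)$, which is nonnegative on $[0,1]$. Let $\tau$ be the first point of $[0,1]$ at which $W$ reaches $c$, or $1$ if there is none. Define $\tau_i$ from $W_i$ in the same way.

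If $Y_i\ge0$, then $W\ge W_i$ and so $\tau\le\tau_i$. If $Y_i\le0$, then $W\le W_i$ and so $\tau\ge\tau_i$. In both cases, replacing $\tau$ by $\tau_i$ can only increase $Y_i\int_0^\tau W_i$. Since $W(0)=1$ and $W'=\sum_iY_iW_i$,

$$
W(\tau)=1+\sum_iY_i\int_0^{\tau}W_i(\lambda)\,\mathrm d\lambda\;\le\;1+\sum_iY_i\int_0^{\tau_i}W_i(\lambda)\,\mathrm d\lambda.
$$

The $i$th integral on the right lies in $[0,c]$ and depends only on $(Y_j)_{j\ne i}$. Each summand on the right therefore has mean zero, and $\mathbb E\,W(\tau)\le1$. The variable $W(\tau)$ is nonnegative, and it equals $c$ whenever $W$ reaches $c$. Markov's inequality gives the claim. ∎

### A.2 Proposition 1: the scalar bound

*Proof.* If $\nu=0$, all $Z_i$ vanish almost surely and (5) holds. Otherwise apply Lemma A.1 with $Y_i=Z_i/\nu-1$ and $c=e^{nu}$. At $\lambda=\nu/(\nu+t)$ we have $1+\lambda Y_i=(Z_i+t)/(\nu+t)$. Hence, with probability at least $1-e^{-nu}$,

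$$
\frac1n\sum_i\ln\frac{Z_i+t}{\nu+t}\le u\qquad\text{for all }t>0. \tag{8}
$$

For $x,m\ge t>0$,

$$
0\;\le\;x-m+m\ln\frac mx\;=\;\int_m^x\frac{v-m}{v}\,\mathrm dv\;\le\;\frac{(x-m)^2}{2t}, \tag{9}
$$

because $v\ge t$ between $m$ and $x$.

Take $m=\bar Z+t$. Use in turn the lower bound in (9) at $x=\nu+t$, then (8), and then the upper bound in (9) averaged over $x=Z_i+t$, where the terms $x-m$ sum to zero:

$$
\bar Z-\nu\;\le\;m\ln\frac{m}{\nu+t}\;\le\;mu+\frac1n\sum_im\ln\frac{m}{Z_i+t}\;\le\;u\bar Z+ut+\frac{s^2}{2t}.
$$

The infimum of the right side over $t>0$ is $u\bar Z+s\sqrt{2u}$. ∎

### A.3 Theorem 1(i): exact scores

*Proof.* If $\hat\rho=\rho$, then $\Delta_{ab}=\widehat\Delta_{ab}$ by (4). The score and the discrepancy thus have the same minimizers, and $Q_0$ is among the candidates.

If $\tilde\mu=\mu_\rho$, the objective (2) equals $\mathrm{MMD}^2(Q,\rho)+\varepsilon\|w\|^2$ up to a constant. Equal weights are feasible, so $\Delta_{\mathrm{rw},0}+\varepsilon\|w_{\mathrm{rw}}\|^2\le\varepsilon/M$. By Cauchy–Schwarz, $\|w_{\mathrm{rw}}\|^2\ge1/M$. ∎

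### A.4 Theorem 1(ii): estimated scores

*Proof.* Fix an ordered pair $a\ne b$. By Cauchy–Schwarz, $|g_{ab}(x)|=|\langle g_{ab},k(\cdot,x)\rangle|\le\kappa D_{ab}$, so

$$
Z_i=g_{ab}(X_i)+\kappa D_{ab}\in[0,\,2\kappa D_{ab}].
$$

Apply Proposition 1 with $n=L$ and $u=\ln(6/\delta)/L$. By (4), with probability at least $1-\delta/6$,

$$
\Delta_{ab}-\widehat\Delta_{ab}=2(\bar Z-\mathbb EZ_1)\le2s_{ab}\sqrt{2u}+4\kappa D_{ab}\,u=\gamma_{ab}.
$$

With probability at least $1-\delta$ this holds for all six ordered pairs. Exchanging $a$ and $b$ negates the left side and preserves the right, so $|\Delta_{ab}-\widehat\Delta_{ab}|\le\gamma_{ab}$. For $a=b$ both sides vanish.

On this event, $\widehat\Delta_{ab}\le0$ implies $\Delta_{ab}\le\gamma_{ab}$, which proves (a) and the first claim of (b). Likewise $\widehat\Delta_{ab}<-\gamma_{ab}$ implies $\Delta_{ab}<0$, which proves the second. ∎
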